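# ON THE NUMBER OF NONCONVEX VARIABLES IN PENALTY FORMULATIONS FOR OPTIMIZING OVER THE EFFICIENT SET

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Maximizing a concave Lipschitz function of the criteria over the efficient set of a multiple objective linear program is known to be equivalent to a penalized convex-concave program with $k$ nonconvex variables, $k$ being the rank of the criteria. We ask how small the Lipschitz constant of the penalty can be made in a formulation with $j$ nonconvex variables, ranging over the unit cube, and arbitrarily many convex ones. The feasible set is a polytope given by $m$ inequalities whose image in the criteria space has diameter at most one. A single formulation must be exact for all concave 1-Lipschitz functions of the criteria. For fixed $k\ge3$ and $j$, the worst-case constant is $2^{\Theta(m)}$ if $j\le 2k-3$, $\Theta(m^2)$ if $j=2k-2$, and $\Theta(1)$ if $j\ge 2k-1$. For $k\ge4$ we also find the sharp orders when an error $\varepsilon$ is allowed. The formulations attaining the upper bounds may have exponential size.

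*Key words and phrases.* Optimization over the efficient set, convex-concave programming, exact penalty, variable reduction, lower bound.

## 1. INTRODUCTION

Let $X\subset R^n$ be a nonempty polytope and let $C$ be a $(p\times n)$-matrix of rank $k$ with rows $c^1,\dots,c^p$. A point $x\in X$ is *efficient* if no $x'\in X$ satisfies $Cx'\ge Cx$ and $Cx'\neq Cx$. We write $E(C,X)$ for the set of efficient points and call its image $S(C,X)$ under $C$ the *nondominated set*. A point is efficient if and only if it maximizes $\lambda^TCx$ on $X$ for some $\lambda>0$ [7]. Thus $E(C,X)$ is a union of faces of $X$, and $S(C,X)$ is a union of faces of $C(X)$. For a concave function $\varphi$ we consider the problem

$$\max\{\varphi(Cx):x\in E(C,X)\}.\tag{1.1}$$

The study of such problems goes back to Philip [14] and Benson [4]. Thach, Konno and Yokota [15] moved the search to the criteria space by duality, and An, Tao and Muu [1] used d.c. programming.

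In [13] Muu replaced (1.1) by

$$\max\{\varphi(Cx)-Nr(x):x\in X\},\qquad r(x):=\max\Big\{\sum_i c^i(x'-x):Cx'\ge Cx,\ x'\in X\Big\}.\tag{1.2}$$

He showed that $r$ depends on only $k$ variables and that the weight $N$ can be chosen from a bound on the derivatives of $\varphi$. If $\varphi$ is 1-Lipschitz, $N=1$ already gives the right optimal value, because $r(x)\ge \operatorname{dist}(Cx,S(C,X))$.

The concave function $r$, however, is finite only on an implicitly given polyhedron, and it may be arbitrarily steep there. Because of this implicit domain, the method of [13] begins by constructing a special initial polyhedron. One would prefer a penalty of moderate slope on a standard box, with $k$ nonconvex variables or fewer, even at the cost of many additional convex variables.

Later work includes general conditions for exactness of a given penalty function [5, 8] and the reduction of dependent criteria to their rank [9]. We know of no lower bound that applies to all penalty formulations of (1.1). The closest in spirit is the midpoint argument of Lubin, Vielma and Zadik [10], which bounds the number of integer variables in mixed-integer convex formulations.

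In this paper we first define convex-concave formulations with $j$ nonconvex variables. Like (1.2), such a formulation must serve all concave 1-Lipschitz $\varphi$ at once. Its *modulus* is the Lipschitz constant of the weighted penalty in the nonconvex variables, which range over the unit cube. Next, for fixed $k$ and $j$ and $\operatorname{diam}C(X)\le1$, we determine the worst-case order of the best modulus:

| nonconvex variables | exact, $m$ inequalities, $k\ge3$ | error $\varepsilon$, any polytope, $k\ge4$ |
|---|---|---|
| $j\le 2k-3$ | $2^{\Theta(m)}$ | $\Theta(\varepsilon^{1-2(k-1)/j})$ |
| $j=2k-2$ | $\Theta(m^2)$ | $\Theta(\log^2(1/\varepsilon))$ |
| $j\ge 2k-1$ | $\Theta(1)$ | $\Theta(1)$ |

Hence for $k\ge 3$ every exact formulation with the $k$ nonconvex variables of [13] is exponentially steep in the worst case, and the least number of variables giving a bound independent of $X$ is $2k-1$. The exact case is treated in Sections 3 and 4, and the approximate case in Section 5.

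These are statements about the modulus and not about running time. The lower bounds hold for formulations of any size, and the matching formulations may be exponentially large.

## 2. CONVEX-CONCAVE PENALTY FORMULATIONS

Throughout, $k\ge3$ and $j\ge1$ are fixed and $d:=k-1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. The signs $\lesssim$, $\gtrsim$, $\asymp$ hide positive factors that depend only on $k$ and $j$.

**Definition 2.1.** A *formulation of order $j$ and modulus $N>0$* consists of

- a convex set $D$ in a Euclidean space of any dimension;
- affine maps $\pi:D\to R^p$ and $U:D\to[0,1]^j$;
- a function $P:D\times[0,1]^j\to R$ which is convex in its first argument, and concave and $N$-Lipschitz in its second.

Its *penalty* is $\rho(w):=P(w,Uw)$. It has *error at most $\varepsilon$* for a nonempty compact set $S\subset R^p$ if

$$\Big|\max_{y\in S}\varphi(y)-\sup_{w\in D}\big(\varphi(\pi w)-\rho(w)\big)\Big|\le\varepsilon$$

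for every concave 1-Lipschitz $\varphi:R^p\to R$. It is *exact* if this holds with $\varepsilon=0$.

The definition covers concave, d.c. and bilinear penalties, with the penalty weight included in $P$. No bound is placed on the convex part. If each $P(w,\cdot)$ is concave on the larger cube $[-1,2]^j$ and varies there by at most $N$, then it is $N$-Lipschitz on $[0,1]^j$. So a lower bound on the modulus also bounds the variation of any penalty defined on the larger cube.

The first lemma uses the sum of a point and a subgradient, a device due to Minty [11] (see also Dudley [6]).

**Lemma 2.1.** *Let $\varepsilon>0$, and let $S$ have a formulation of order $j$, modulus $N$ and error at most $\varepsilon$. Then there is a map $\sigma:S\to R^j$ with $|\sigma|^2\lesssim N$ such that for all $y,y'\in S$ and $0\le\theta\le1$*

$$\operatorname{dist}\big((1-\theta)y+\theta y',S\big)\le 6\varepsilon+\frac\theta4|\sigma(y)-\sigma(y')|^2.\tag{2.1}$$

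*Proof.* The choice $\varphi=-|\cdot-\pi w|$ gives

$$\operatorname{dist}(\pi w,S)\le\rho(w)+\varepsilon\qquad\forall w\in D.\tag{2.2}$$

For $y\in S$, the choice $\varphi=-|\cdot-y|$ gives a point $w\in D$ with $|\pi w-y|+\rho(w)\le2\varepsilon$. Hence $\rho(w)\le2\varepsilon$ and, by (2.2), $|\pi w-y|\le3\varepsilon$. Put $u:=Uw$. The function $P(w,\cdot)$ has a concave $N$-Lipschitz extension to $R^j$, so it has a supergradient $a$ at $u$ with $|a|\le N$. Define

$$\sigma(y):=\sqrt N\,u-a/\sqrt N .$$

Let $w',u',a'$ correspond to $y'$. Put $w_\theta:=(1-\theta)w+\theta w'$ and $u_\theta:=Uw_\theta$. Then

$$\rho(w_\theta)\le(1-\theta)P(w,u_\theta)+\theta P(w',u_\theta)\le2\varepsilon+\theta(1-\theta)\langle a-a',u'-u\rangle .$$

Moreover $4\langle a-a',u'-u\rangle\le|\sigma(y)-\sigma(y')|^2$. Since $\pi w_\theta$ is within $3\varepsilon$ of $(1-\theta)y+\theta y'$, inequality (2.1) follows from (2.2). $\square$

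For a positive integer $L$ let

$$B(L):=\begin{cases}2^{L(2d/j-1)}&\text{if } j<2d,\\ L^2&\text{if } j=2d,\\ 1&\text{if } j>2d.\end{cases}$$

The threshold $j=2d$ in the next lemma is familiar from Morse–Sard theory: see Whitney's example [16], Yomdin's packing estimates [18], and Bates [2] for borderline smoothness. We need a rate in the borderline case, and we prove it directly.

**Lemma 2.2.** *Let $L\ge3$. Let $\Xi\subset[0,1]^d$ be a finite set such that every point of the cube is within $2^{-L}$ of $\Xi$ in the maximum norm. Suppose that $\sigma:\Xi\to R^j$ satisfies $|\sigma|\le R_0$ and*

$$\|\xi-\xi'\|\le|\sigma(\xi)-\sigma(\xi')|^2\qquad\forall\xi,\xi'\in\Xi.$$

*Then $R_0^2\gtrsim B(L)$.*

*Proof.* Two points of $\Xi$ are at distance at least $1/2$, so $R_0\gtrsim1$. This settles the case $j>2d$.

The set $\Xi$ also contains $\gtrsim2^{dL}$ points at mutual distances at least $2^{-L}$. The open balls of radius $2^{-L/2-1}$ about their images are disjoint. Hence $(R_0+1)^j\gtrsim2^{dL-jL/2}$, which settles the case $j<2d$.

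Now let $j=2d$. For $\eta\in[0,1]^d$ and $0<s\le1$ define on $R^j$

$$g_{\eta,s}(z):=\max\Big\{0,\ \max_{\xi\in\Xi}\big(s-\|\xi-\eta\|-2|z-\sigma(\xi)|^2\big)\Big\},\qquad\Omega(\eta,s):=\{g_{\eta,s}>0\}.$$

Let $\Delta(z)$ be the distance from $z$ to $\sigma(\Xi)$, attained at $\sigma(\xi_z)$. Take $z\in\Omega(\eta,s)$, let $\xi$ attain the inner maximum, and put $b:=|z-\sigma(\xi)|\ge\Delta(z)$. Comparing $\xi$ with $\xi_z$ gives

$$2(b^2-\Delta(z)^2)\le\|\xi-\xi_z\|\le(b+\Delta(z))^2,$$

so $b\le3\Delta(z)$. Also $\|\xi-\eta\|+2b^2<s$ and $\|\xi-\xi_z\|\le 4b^2$. Therefore on $\Omega(\eta,s)$

$$\Delta(z)<\sqrt s,\qquad\|\xi_z-\eta\|<2s,\qquad|\nabla g_{\eta,s}(z)|\le12\Delta(z)\ \text{ a.e.}\tag{2.3}$$

The Sobolev inequality states that $\big(\int |g|^{j/(j-1)}\big)^{1-1/j}\lesssim\int|\nabla g|$ for Lipschitz functions $g$ with compact support in $R^j$. Since $g_{\eta,s}\ge s/2$ on $\Omega(\eta,s/2)$, it yields

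$$s\,\big(\operatorname{vol}\Omega(\eta,s/2)\big)^{1-1/j}\lesssim\int_{\Omega(\eta,s)}\Delta.\tag{2.4}$$

For $1\le i\le L$ put

$$s_i:=2^{i-L},\qquad v_i:=s_i^{-d}\inf_\eta\operatorname{vol}\Omega(\eta,s_i).$$

Some point of $\Xi$ is within $s_i/2$ of $\eta$, so $\Omega(\eta,s_i)$ contains an open ball of radius $\sqrt{s_i}/2$. Thus $v_i\gtrsim1$.

Fix $\eta$ and $2\le l<i$. Choose $\gtrsim(s_i/s_l)^d$ points $\eta'$ of the cube which are within $s_i/2$ of $\eta$ and at mutual distances at least $s_l$. The sets $\Omega(\eta',s_l)$ lie in $\Omega(\eta,s_i)$. By (2.3), no point belongs to more than $5^d$ of them. We add the inequalities (2.4) for these sets. As $d(1-1/j)=d-\frac12$, the result is

$$s_i^d\,v_{l-1}^{1-1/j}\lesssim\int_{\Omega(\eta,s_i)\cap\{\Delta<\sqrt{s_l}\}}\frac{\Delta}{\sqrt{s_l}} .$$

At any point, the sum of $\Delta/\sqrt{s_l}$ over the indices $l$ with $\Delta<\sqrt{s_l}$ is less than $4$. Summing over $l$ and taking the infimum over $\eta$, we obtain a constant $\kappa_0=\kappa_0(d)>0$ with

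$$v_i\ge\kappa_0\sum_{l=1}^{i-2}v_l^{1-1/j}.$$

It follows by induction that $v_i\ge(\kappa i)^j$ for a small $\kappa=\kappa(d)>0$. For $i\le4$ this holds because $v_i\gtrsim1$. For $i\ge5$ the right-hand side above is at least $\kappa_0\kappa^{j-1}(i/2)^j/j$, which suffices when $\kappa\le\kappa_0/(j2^j)$.

Finally, $\Omega(\eta,1)$ lies in a ball of radius $R_0+1$. Hence $R_0^j\gtrsim v_L\gtrsim L^j$. $\square$

## 3. LIMITS OF VARIABLE REDUCTION

We now construct a nondominated set with many tips that point the same way and are spread over a $d$-dimensional cube. The feasible set is a deformed cube of the kind known from parametric programming [12]. Its description by the tent map, and identity (3.1) below, are those used in [3, 17] to approximate a parabola.

Let $T(t):=\min\{2t,2-2t\}$ and let $T^l$ denote its $l$th iterate. Given $L\ge3$, put $n:=dL+1$ and

$$X_L:=\{(x_0,\dots,x_n):0\le x_0\le1,\ \ 0\le x_l\le T(x_{l-1})\ \ (1\le l\le n)\}.$$

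This polytope is given by $3dL+5$ linear inequalities. The criteria are

$$c^1x:=x_0,\qquad c^2x:=-x_0+\sum_{l=1}^n4^{-l}x_l,\qquad c^{2+a}x:=x_{aL}-x_n\quad(1\le a\le k-2).$$

They are linearly independent. Let $\gamma(t):=(t,T(t),\dots,T^n(t))$. The *tips* are the points $C\gamma(t^*)$, where $t^*\in(0,1)$ is an odd multiple of $2^{-n}$. For these $t^*$ we have $T^n(t^*)=1$.

Let $S^+$ be the set of all $Cx$ such that $x$ maximizes $\lambda^TCx$ on $X_L$ for some $\lambda\ge0$ with $\lambda_2=1$. It contains $S(C,X_L)$.

**Lemma 3.1.** *Let $y^*=C\gamma(t^*)$ be a tip. Then*

(i) *$\gamma(t^*)$ is the only maximizer of $2t^*c^1x+c^2x$ on $X_L$, and hence it is efficient;*

(ii) *$\|y-y^*\|\le3(y_3-y_3^*)$ for all $y\in S^+$ sufficiently close to $y^*$.*

*Proof.* Let $x$ maximize $\lambda^TCx=\sum_l\beta_lx_l$, where $\lambda\ge0$ and $\lambda_2=1$. There are numbers $\mu_l\ge0$ such that $\beta_l=4^{-l}+\mu_l$ for $1\le l<n$ and $\beta_n=4^{-n}-\sum_{l<n}\mu_l$.

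We claim that if $\beta_n\ge0$, then $x_l=T(x_{l-1})$ for $1\le l<n$. For such $l$ we have

$$\sum_{i>l}2^{i-l}\beta_i\le\sum_{i=l+1}^n2^{i-l}4^{-i}<4^{-l}\le\beta_l.$$

Suppose that $x_l<T(x_{l-1})$. Increase $x_l$ by a small $\delta>0$, and replace each $x_i$ with $i>l$ by $\max\{0,x_i-2^{i-l}\delta\}$. The new point is feasible, because $T$ is 2-Lipschitz and nonnegative on $[0,1]$. Its value is larger, a contradiction. This proves the claim.

(i) Here $\beta_n>0$, so every maximizer has the form $\gamma(t)$. The function $q(t):=t-t^2$ satisfies $4q(t)=T(t)+q(T(t))$. By iteration,

$$c^2\gamma(t)=-t^2-4^{-n}q(T^n(t)).\tag{3.1}$$

Since $q\ge0$ on $[0,1]$ and $q(1)=0$, the maximum is attained only at $t=t^*$.

(ii) Let $y=Cx$ with $x$ as above. We have $y_3^*=T^L(t^*)-1<0$. So for $y$ close to $y^*$ we have $x_n>x_L\ge0$ and $|x_0-t^*|\le2^{-n}$. As $x_n$ can be decreased, $\beta_n\ge0$ and the claim applies.

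Put $s:=1-x_n$. Then $s\ge1-T^n(x_0)=2^n|x_0-t^*|$, and therefore

$$|x_l-T^l(t^*)|\le2^{l-n}s\qquad(0\le l\le n).$$

Thus the first two coordinates of $y-y^*$ have absolute value at most $2^{1-n}s$, and each of the others lies in $[s/2,3s/2]$. $\square$

From now on we divide these criteria by $2\sqrt k$, so that $\operatorname{diam}C(X_L)\le1$. Lemma 3.1 is not affected.

**Proposition 3.1.** *Let $S\subset S^+$ be a compact set containing all tips, for instance $S=S(C,X_L)$. There is $\varepsilon_L>0$ such that every formulation of order $j$ and error at most $\varepsilon_L$ for $S$ has modulus $N\gtrsim B(L)$. In particular this holds for every exact formulation.*

*Proof.* Let $y,y'$ be distinct tips, named so that $y'_3\le y_3$. Let $y''$ be a point of $S$ nearest to $(1-\theta)y+\theta y'$, and let $e$ be the distance between these two points. Then $y_3''-y_3\le e$. For small $\theta>0$ the point $y''$ is close to $y$, so Lemma 3.1 gives $\|y''-y\|\le3e$. Hence $\theta\|y'-y\|\le4e$.

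Fix one $\theta>0$ that is small enough for all pairs of tips. Choose $\varepsilon_L>0$ such that $6\varepsilon_L\le\theta\|y'-y\|/8$ for all these pairs. Then (2.1) gives

$$\|y-y'\|\le2|\sigma(y)-\sigma(y')|^2\quad\text{for all tips } y,y'.\tag{3.2}$$

Associate with the tip $C\gamma(t^*)$ the point

$$\xi:=(t^*,T^L(t^*),\dots,T^{(d-1)L}(t^*))\in[0,1]^d.$$

The form of the criteria shows that $\|\xi-\xi'\|\le2\sqrt k\,\|y-y'\|$.

The map $T^L$ sends each dyadic interval of length $2^{-L}$ affinely onto $[0,1]$. So for any such intervals $I_0,\dots,I_{d-1}$ there is a dyadic interval of length $2^{-dL}$ on which $T^{aL}(t)\in I_a$ for all $a$. Its midpoint is an odd multiple of $2^{-n}$. Thus every dyadic cube of side $2^{-L}$ contains one of the points $\xi$.

By (3.2), Lemma 2.2 applies to a constant multiple of $\sigma$. Since $|\sigma|^2\lesssim N$, we obtain $N\gtrsim B(L)$. $\square$

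## 4. A MATCHING CONSTRUCTION BY BISECTION

In this section we cut the nondominated set into convex pieces and attach to each piece a label in $[0,1]^j$. The labels are turned into a penalty by the usual lifting to a paraboloid.

**Lemma 4.1.** *Let $S$ be the union of finitely many nonempty polytopes $K_i$. Suppose that $u^i\in[0,1]^j$ and $M>0$ satisfy*

$$\operatorname{diam}(K_i\cup K_l)\le M|u^i-u^l|^2\qquad(i\ne l).$$

*Then $S$ has an exact formulation of order $j$ and modulus $4\sqrt j\,M$, in which $D$ is a polytope and $\rho$ is a concave quadratic function.*

*Proof.* Let $D$ be the convex hull of the sets $K_i\times\{(u^i,|u^i|^2)\}$. For $w=(y,u,z)\in D$ put

$$\pi w:=y,\qquad Uw:=u,\qquad P(w,v):=2M(z-|v|^2).$$

Write $w$ as a convex combination $\sum_i\mu_i(y^i,u^i,|u^i|^2)$ with $y^i\in K_i$. Then

$$\rho(w)=M\sum_{i,l}\mu_i\mu_l|u^i-u^l|^2\ge\sum_{i,l}\mu_i\mu_l|y^i-y^l|\ge\sum_i\mu_i|y^i-y|\ge\operatorname{dist}(y,S).$$

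Hence $\varphi(\pi w)-\rho(w)\le\max_S\varphi$ for every 1-Lipschitz $\varphi$. Equality is attained, because each point of $S$ has a preimage at which $\rho=0$. $\square$

Bisect $[0,1]^d$ repeatedly, taking the coordinates in cyclic order, to depth $dL$. This gives a binary tree whose leaves, called *cells*, are closed cubes of side $2^{-L}$. A node of depth $t$ has diameter $\lesssim2^{-t/d}$.

The *separation depth* of two distinct cells is the least depth at which their ancestors differ. For a cell and itself we define it to be $dL$. A weight $\omega$ on the cells is extended to the other nodes by addition.

**Lemma 4.2.** *Suppose that every cell has weight at least $1$, that the root has weight $\lesssim2^{dL}$, and that every child has at least $1/(4d)$ of the weight of its parent. Then each cell $Q$ can be given $\lfloor\omega(Q)\rfloor$ labels in $[0,1]^j$ so that any two labels whose cells have separation depth $t$ satisfy*

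$$2^{-t/d}\lesssim B(L)\,|u-u'|^2 .$$

*Proof.* For $1\le t\le dL$ let

$$\frac1{2\theta_t}:=\begin{cases}(dL-t+1)(dL-t+2)&\text{if } j<2d,\\ dL&\text{if } j=2d,\\ t(t+1)&\text{if } j>2d.\end{cases}$$

Then $\sum_t\theta_t\le\frac12$, and in each of the three cases

$$2^{-t/d}\lesssim B(L)\,\theta_t^2\,2^{-2t/j}.\tag{4.1}$$

We assign boxes to the nodes, starting with $[0,1]^j$ at the root. Given the box of a node of depth $t-1$, cut its longest side in the ratio of the weights of the two children. Shrink each part about its center by the factor $1-\theta_t$, and assign the results to the children.

By induction, the sides of any box differ by a factor of at most $4d$. Since $\prod_t(1-\theta_t)\ge\frac12$, a node of weight $\omega$ has a box of volume $\gtrsim\omega2^{-dL}$. All its sides are therefore $\gtrsim(\omega2^{-dL})^{1/j}$.

At depth $t$ we have $\omega\ge2^{dL-t}$, so the boxes of two siblings are at distance $\gtrsim\theta_t2^{-t/j}$. The box of a cell $Q$ contains a grid of at least $\omega(Q)$ points with spacing $\gtrsim2^{-dL/j}$. Take the labels from this grid and apply (4.1). $\square$

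**Proposition 4.1.** *Let $m\ge1$, let $Y\subset R^k$ be a polytope of diameter at most $1$ with at most $2^m$ nonempty faces, and let $S$ be a nonempty union of faces of $Y$. Then*

(i) *$S$ has an exact formulation of order $j$ and modulus $\lesssim B(4m)$;*

(ii) *for every $L\ge1$, $S$ has a formulation of order $j$, modulus $\lesssim B(L)$ and error $\lesssim2^{-L}$.*

*Proof.* We may assume that $Y\subset[0,1]^k$. If $S=Y$, take $D=Y$ and $P=0$.

Otherwise each face in $S$ lies in a supporting hyperplane of $Y$ with an outer normal $\lambda$, $\|\lambda\|=1$. Divide these faces into $2k$ classes according to an index $i$ and a sign for which $\lambda_i=\pm1$. The labels of different classes can be scaled into disjoint subcubes of $[0,1]^j$ whose sides and mutual distances are $\gtrsim1$. So it suffices to find pieces and labels for the union $S'$ of one class.

Let $\operatorname{pr}:R^k\to R^d$ delete the coordinate $i$ of this class. For $y,y'\in S'$, the supporting inequalities at $y$ and at $y'$ give $|y_i-y_i'|\le d\,\|\operatorname{pr}(y-y')\|$. Thus

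$$|y-y'|\lesssim|\operatorname{pr}y-\operatorname{pr}y'|\qquad\forall y,y'\in S'.\tag{4.2}$$

(ii) Choose one point of $S'$ above each cell that meets $\operatorname{pr}S'$. Apply Lemma 4.2 with all cell weights equal to $1$. By (4.2) and Lemma 4.1, the set of points chosen in all classes has an exact formulation of modulus $\lesssim B(L)$. Every point of $S$ is at distance $\lesssim2^{-L}$ from this set, which proves (ii).

(i) Take $L:=4m$. Call a cell *mixed* if it meets the boundary in $R^d$ of $\operatorname{pr}F$ for some face $F$ of the class. The boundary of a compact convex subset of $[0,1]^d$ meets $\lesssim2^{(d-1)L}$ cells. So there are $\lesssim2^m2^{(d-1)L}$ mixed cells.

The part of $S'$ above any cell is a union of at most $2^m$ polytopes. If a cell meets $\operatorname{pr}F$ and is not mixed, it is contained in $\operatorname{pr}F$. By (4.2), the part of $S'$ above it is then a single polytope. We take all these polytopes as the pieces.

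For each mixed cell $Q$ define a weight $\omega_Q$ as follows. The root receives

$$2^m\Big(1-\frac1{4d}\Big)^{-dL}\le2^m(4/3)^L.$$

A proper ancestor of $Q$ passes the fraction $1-\frac1{4d}$ of its weight to the child containing $Q$, and the rest to the other child. Every other node divides its weight equally. Then $\omega_Q(Q)=2^m$.

Let $\omega$ be the sum of all the $\omega_Q$ and the weight that equals $1$ on every cell. The root has weight

$$\lesssim2^{dL}\big(1+4^m(2/3)^L\big)\le2\cdot2^{dL}.$$

The other two conditions of Lemma 4.2 hold by construction, and each cell has weight at least its number of pieces. So every piece receives a label of its own. By (4.2), Lemma 4.1 applies with $M\lesssim B(L)$. $\square$

We can now state the main result. Consider all problems in which $X$ is a polytope given by at most $m$ inequalities, $\operatorname{rank}C=k$, and $\operatorname{diam}C(X)\le1$. The numbers $n$ and $p$ are arbitrary. For each problem take the infimum of the moduli of the exact formulations of order $j$ for $S(C,X)$. Let $N_{k,j}(m)$ be the supremum of these numbers.

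**Theorem 4.1.** *For fixed $k\ge3$ and $j\ge1$, as $m\to\infty$,*

$$N_{k,j}(m)=\begin{cases}2^{\Theta(m)}&\text{if } j\le2k-3,\\ \Theta(m^2)&\text{if } j=2k-2,\\ \Theta(1)&\text{if } j\ge2k-1.\end{cases}$$

*Proof.* The polytope $C(X)$ lies in a $k$-dimensional subspace. It has at most $2^m$ nonempty faces, because their preimages are distinct faces of $X$. Propositions 3.1 and 4.1 now give, for large $m$,

$$B\Big(\Big\lfloor\frac{m-5}{3d}\Big\rfloor\Big)\lesssim N_{k,j}(m)\lesssim B(4m).\qquad\square$$

If the objective may depend on $x$ itself, the set to be formulated is $E(C,X)$. In that case a small rank does not lower the threshold.

**Corollary.** *Fix $n\ge3$ and consider polytopes $X\subset R^n$ of diameter at most $1$. For every $C$, the set $E(C,X)$ has an exact formulation of order $2n-1$ whose modulus is bounded in terms of $n$. For any order $j\le2n-2$ there is no such bound, even with two criteria.*

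*Proof.* The first statement is Proposition 4.1 with $k=n$ and $Y=X$. For the second, take the example of Section 3 with $k=n$. Use its image $C(X_L)\subset R^n$ as the feasible set and the first two coordinates as the criteria. The efficient set lies in $S^+$ and contains the tips by Lemma 3.1(i). So Proposition 3.1 applies, and $B(L)\to\infty$. $\square$

*Remark.* The assumption $k\ge3$ in Theorem 4.1 reflects a real difference from the bicriteria case. With two criteria, $S(C,X)$ is a graph $y_1+y_2=\psi(y_1-y_2)$, where $\psi$ is concave and 1-Lipschitz. On the convex hull of this graph, the penalty $\psi(y_1-y_2)-y_1-y_2$ gives an exact formulation of order one and bounded modulus.

## 5. APPROXIMATE FORMULATIONS

Proposition 3.1 already shows, for every $k\ge3$ and $j\le2k-2$, that the worst-case modulus is unbounded as the error tends to zero. Its tips, however, are very narrow. For $k\ge4$ we construct tips that are as wide as their spacing, and this gives the sharp dependence on $\varepsilon$.

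Let $k\ge4$, $L\ge 3$, $h:=2^{-L}$ and $\Xi:=\{0,h,\dots,1-h\}^d$. Write the points of $\Xi$ as $(\tau,g)$ with $g\in R^{k-2}$, and let $\mathbf 1:=(1,\dots,1)\in R^{k-2}$. Let $\Pi_g$ be the polygonal path through the four points

$$g,\qquad(g_1,g_2+h/2,g_3,\dots),\qquad(1,g_2+h/2,g_3,\dots),\qquad\mathbf 1.$$

No coordinate decreases along this path. Put

$$Z:=\big([0,1]\times\{\mathbf 1\}\big)\cup\bigcup_{(\tau,g)\in\Xi}\{\tau\}\times\Pi_g\ \subset R^d.$$

For $y\in R^k$, let $\hat y\in R^d$ be obtained by deleting the second coordinate.

**Lemma 5.1.** *There is a polytope $Y\subset R^k$ of diameter at most $2\sqrt k$ whose nondominated set $S$, with the coordinates as criteria, has the following properties:*

(i) *for every $\xi\in\Xi$ there is $y\in S$ with $|\hat y-\xi|\le h/16$;*

(ii) *$\operatorname{dist}(\hat y,Z)\le h/16$ for every $y\in S$.*

*Proof.* Form a rooted tree by attaching to a root one chain of three nodes for each $g$. The nodes of this chain, from the leaf upward, and then the root correspond to the four points defining $\Pi_g$. Let $s(v)\in\{0,1,2,3\}$ be the depth of a node $v$.

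Fix a small $\alpha\in(0,h)$, and let $z(v)$ be the point corresponding to $v$ minus $\alpha s(v)\mathbf 1$. On a step toward the root, every coordinate of $z$ increases by an amount in $[\alpha,2]$.

For each $\tau=0,h,\dots,1-h$ take a closed walk from the root that visits all nodes, and attach to its successive positions strictly increasing numbers in $[\tau,\tau+\alpha]$. Concatenating the walks gives nodes $v_0,v_1,\dots$ and numbers $t_0<t_1<\cdots$. Consecutive nodes are either adjacent and in the same walk, or both equal to the root.

For $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2=1$ put $A_i:=\lambda_1t_i-\lambda_2t_i^2$. Whenever $i<i'<i''$, we have $A_{i'}>\min\{A_i,A_{i''}\}$. By compactness there is $\beta\in(0,\alpha)$ such that

$$A_{i'}>\min\{A_i,A_{i''}\}+\beta\tag{5.1}$$

for all these triples and weights. Let $\delta(v):=\beta(\alpha/4)^{s(v)}$. Define $Y$ as the convex hull of the points

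$$y(i,v):=\big(t_i-\delta(v),\ -t_i^2-\delta(v),\ z(v)\big),$$

where $v$ runs over the path from $v_i$ to the root. For small $\alpha$ its diameter is at most $2\sqrt k$.

(i) If $v_i$ is a leaf, then $y(i,v_i)$ is the only maximizer of $2t_iy_1+y_2$ on $Y$. So it is nondominated. These points give (i) when $\alpha$ is small.

(ii) Consider the face of $Y$ that maximizes a weighted sum with weights $(\lambda_1,\lambda_2,\mu)>0$, where $\lambda_1+\lambda_2=1$. The value at $y(i,v)$ is $A_i+H(v)$, with

$$H(v):=\langle\mu,z(v)\rangle-\delta(v).$$

The maximum of $H$ on any path ending at the root lies between $H(\text{root})$ and $H(\text{root})+\beta$. By (5.1), the optimal pairs $(i,v)$ therefore involve one index or two consecutive indices.

Let $\bar\mu$ be the sum of the coordinates of $\mu$. A step from depth $s$ to depth $s-1$ changes $H$ by a number in $[\alpha\bar\mu,2\bar\mu]$ minus $\beta(1-\alpha/4)(\alpha/4)^{s-1}$. If this change is nonnegative, then the change at every greater depth is positive. So from a leaf to the root, $H$ first increases strictly, then has at most one level step, and then decreases strictly. Any of these parts may be empty.

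Thus the maximizers of $H$ on a full path from a leaf to the root are one node or two adjacent nodes. On the subpath from a node $v$ to the root, the maximizers are those among them that lie on the subpath. If there are none, $v$ is the only maximizer.

Apply this to $v_i$ and $v_{i+1}$, which lie on a common full path. It follows that all nodes in optimal pairs belong to one edge of the tree. If the two indices belong to different walks, only the root occurs. Hence, after deletion of the second coordinate, every point of the face is at distance $\lesssim\alpha$ from a single segment of $Z$. This gives (ii) for small $\alpha$. $\square$

Define $N^*_{k,j}(\varepsilon)$ in the same way as $N_{k,j}(m)$, but allow error at most $\varepsilon$ and any number of inequalities.

**Theorem 5.1.** *For fixed $k\ge4$ and $j\ge1$, as $\varepsilon\to0$,*

$$N^*_{k,j}(\varepsilon)\asymp\begin{cases}\varepsilon^{1-2(k-1)/j}&\text{if } j\le2k-3,\\ \log^2(1/\varepsilon)&\text{if } j=2k-2,\\ 1&\text{if } j\ge2k-1.\end{cases}$$

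*Proof.* The upper bounds follow from Proposition 4.1(ii) with $2^{-L}\asymp\varepsilon$.

For the lower bounds, let $L$ be the largest integer with $h=2^{-L}\ge200\sqrt k\,\varepsilon$. Take the polytope of Lemma 5.1 as the feasible set, and the coordinates divided by $2\sqrt k$ as the criteria.

Let $e\in R^d$ be the unit vector of the coordinate $g_2$. In the open ball of radius $h/2$ about any $\xi\in\Xi$, the set $Z$ coincides with the ray from $\xi$ in the direction $e$. Take distinct $\xi,\xi'\in\Xi$, named so that $\langle\xi'-\xi,e\rangle\le0$, and put

$$\theta:=\frac h{4|\xi'-\xi|}\le\frac14 .$$

Then $(1-\theta)\xi+\theta\xi'$ is at distance $h/4$ from $Z$. If $y,y'\in S$ correspond to $\xi,\xi'$ by Lemma 5.1(i), then $(1-\theta)y+\theta y'$ is at distance at least $h/8$ from $S$, by Lemma 5.1(ii).

Consider a formulation of modulus $N$ and error at most $\varepsilon$ for the scaled set. Let $\sigma(\xi)$ be the value of the map of Lemma 2.1 at the point corresponding to $\xi$. Inequality (2.1) reads

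$$\frac h{16\sqrt k}\le6\varepsilon+\frac{h\,|\sigma(\xi)-\sigma(\xi')|^2}{16\,|\xi-\xi'|}.$$

Since $6\varepsilon\le h/(32\sqrt k)$, we get $|\xi-\xi'|\le2\sqrt k\,|\sigma(\xi)-\sigma(\xi')|^2$. Lemma 2.2 now gives $N\gtrsim B(L)$, and $2^{-L}\asymp\varepsilon$. $\square$

*Remark.* For $k=3$, Propositions 3.1 and 4.1 show that $N^*_{3,j}(\varepsilon)$ stays bounded as $\varepsilon\to0$ if and only if $j\ge5$. We have not determined its order for $j\le4$.

## REFERENCES

1. Le T. H. An, Pham D. Tao and Le D. Muu, *Numerical solution for optimization over the efficient set by d.c. optimization algorithms*, Oper. Res. Lett. **19** (1996), 117–128.
2. S. M. Bates, *Toward a precise smoothness hypothesis in Sard's theorem*, Proc. Amer. Math. Soc. **117** (1993), 279–283.
3. B. Beach, R. Hildebrand and J. Huchette, *Compact mixed-integer programming formulations in quadratic optimization*, J. Global Optim. **84** (2022), 869–912.
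4. H. P. Benson, *Optimization over the efficient set*, J. Math. Anal. Appl. **98** (1984), 562–580.
5. M. V. Dolgopolik, *A unifying theory of exactness of linear penalty functions*, arXiv:1802.00404.
6. R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory **10** (1974), 227–236.
7. H. Isermann, *Proper efficiency and the linear vector maximum problem*, Oper. Res. **22** (1974), 189–191.
8. H. A. Le Thi, T. Pham Dinh and V. N. Huynh, *Exact penalty and error bounds in DC programming*, J. Global Optim. **52** (2012), 509–535.
9. A. Löhne and P. Zillmann, *Low-rank multi-objective linear programming*, arXiv:2508.20880.
10. M. Lubin, J. P. Vielma and I. Zadik, *Mixed-integer convex representability*, Math. Oper. Res. **47** (2022), 720–749.
11. G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.
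12. K. G. Murty, *Computational complexity of parametric linear programming*, Math. Prog. **19** (1980), 213–219.
13. Le D. Muu, *A convex-concave programming method for optimizing over the efficient set*, Acta Math. Vietnam. **25** (2000), 67–85.
14. J. Philip, *Algorithms for the vector maximization problem*, Math. Prog. **2** (1972), 207–229.
15. P. T. Thach, H. Konno and D. Yokota, *Dual approach to minimization on the set of Pareto-optimal solutions*, J. Optim. Theory Appl. **88** (1996), 689–707.
16. H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. **1** (1935), 514–517.
17. D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks **94** (2017), 103–114.
18. Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann. **264** (1983), 495–515.
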